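# Approximability of Path Covering in Terms of the Number of Commodities and the Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alfandari's greedy heuristic covers tasks by constrained paths within ratio $1+\ln d$, where $d$ bounds the number of tasks on a path. We ask how far this ratio can be lowered when the paths come from $K$ acyclic graphs, each usable any number of times. Let $\rho$ solve $\mathbb E\,e^{\rho M}=d$, where $M$ is the harmonic mean of $K$ independent Gamma(2,1) variables. For fixed $K$ and $d$, on instances where every source-sink path is feasible, we achieve ratio $\min\{K,\ \rho+\ln(\rho+1)+3\}$. Assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP, ratio $(1-\epsilon)\rho$ is impossible on these instances for all $K\ge2$ and $d\ge d_0(\epsilon)$, even with unit costs and tasks ordered in time. The two bounds agree within a factor $1+o(1)$ as $d\to\infty$, uniformly in $K$. For fixed $K$ the lower bound tends to $K$, twice the bound inherited from hypergraph vertex cover.

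**Keywords:** transportation planning, path covering, heterogeneous fleet, randomized rounding, inapproximability.

## 1 Problem statement

The Constrained Path Covering Problem (CPCP) of Alfandari [2] models crew pairing and fleet scheduling. There are a set $V$ of tasks and $K$ commodities. Commodity $k$ has an acyclic graph $G^k$ with nonnegative arc costs, whose nodes are a source $s^k$, a sink $t^k$ and some of the tasks. An $s^k$-$t^k$ path is feasible if it respects a weight limit and a limit on its number of tasks. We seek feasible paths of minimum total cost that cover $V$, and we assume that a cover exists.

The integer program of [2] takes one path per commodity. The set covering reformulation on which its greedy heuristic runs may take several paths from one graph. We adopt the second reading, so a commodity is a type of vehicle or crew. This is the first reading with $|V|$ copies of each graph.

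**Definition 1.** *A $(K,d)$-instance has $K$ commodities, and all its source-sink paths are feasible and contain at most $d$ tasks. It is* timetabled *if every path containing a task costs 1, and the graphs are transitive and share a topological order of the tasks.*

Lower bounds for these instances apply to CPCP in general. Their natural relaxation is

$$\text{(LP)}\qquad \min\ \sum_k c^k(x^k)\quad\text{s.t.}\quad \sum_k y^k_v\ge1\quad\forall v\in V,$$

where $x^k\ge 0$ is an $s^k$-$t^k$ flow of any value, $c^k(x^k)$ is its cost, and $y^k_v$ is its throughput at task $v$.

Let $\gamma_1,\dots,\gamma_K$ be independent with density $\gamma e^{-\gamma}$ on $(0,\infty)$, and set

$$M=\frac{K}{\sum_k1/\gamma_k},\qquad D(\alpha)=\mathbb E\,e^{\alpha M}.$$

For $d\ge2$, let $\rho=\rho(K,d)\in(0,K)$ be the solution of $D(\rho)=d$.

**Theorem 1.** *For fixed $K,d\ge2$, the $(K,d)$-instances can be approximated in polynomial time within ratio $\min\{K,\ \rho+\ln(\rho+1)+3\}$.*

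**Theorem 2.** *Assume the Unique Games Conjecture (UGC) and NP $\not\subseteq$ BPP. For every $\epsilon>0$ there is $d_0$ such that, for all $d\ge d_0$ and $K\ge2$, no polynomial algorithm has ratio $(1-\epsilon)\rho(K,d)$ on timetabled $(K,d)$-instances.*

A proof of UGC is given in the recent preprint [8]. With it, only the assumption NP $\not\subseteq$ BPP remains.

The closest earlier bounds that we know come from set covering. With no restriction on $K$, ratio $\ln d-O(\ln\ln d)$ is hard [11]. If each $G^k$ consists of disjoint paths, the problem is vertex cover in $K$-partite $K$-uniform hypergraphs. There a theorem of Lovász gives ratio $K/2$ (see [1]), which is optimal under UGC [4]. Theorem 2 raises the lower bound from $K/2$ to $K$ for general acyclic graphs and large $d$. In particular it gives $2-\epsilon$ for two commodities, where disjoint paths yield a polynomial problem.

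For set covering with frequency $K$ and set size $d$, Saket and Sviridenko [10] obtain ratio $1+(K-1)(1-d^{-1/(K-1)})$. Their scheme of scaling, rounding and repairing extends to flows. However, this expression is not the threshold here, as Proposition 1 will show.

Section 2 studies $\rho$ and proves Theorem 1. Section 3 gives a reduction that takes a finite list of tests as a parameter. Section 4 chooses the tests and proves Theorem 2, and Section 5 concludes.

## 2 The threshold and approximation

For $\tau,\xi\in\mathbb R_+^K$, write $|\tau|=\sum_k\tau_k$ and

$$\Phi(\tau,\xi)=\prod_k(1-\tau_k\xi_k)_+ .$$

This will be the probability that a task with throughputs $\xi_k$ stays uncovered when flow $k$ is multiplied by $\tau_k$ and rounded. The algorithm chooses one argument of $\Phi$ and the instance chooses the other. A single distribution turns out to be nearly optimal for both.

Put $h=M/K$ and $\xi_k=h/\gamma_k$, so that $|\xi|=1$. Since $M$ is at most the arithmetic mean of the $\gamma_k$,

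$$D(\alpha)\le(1-\alpha/K)^{-2K}\qquad(0\le\alpha<K).\tag{1}$$

Let $Q_\alpha$ be the law of $\xi$ when the law of $\gamma$ is reweighted by $e^{\alpha M}/D(\alpha)$. It is invariant under permutations of the coordinates.

**Lemma 1.** *Let $0<\alpha<K$ and $\tau\in\mathbb R_+^K$.*

*(a) If $|\tau|\le\alpha K$, then $\mathbb E_{Q_\alpha}\Phi(\tau,\xi)\ge1/D(\alpha)$.*

*(b) If $|\tau|\ge\alpha'K$ with $\alpha'>\alpha$, then $\mathbb E_{Q_\alpha}\Phi(\tau,\xi)\le\dfrac{\alpha'}{(\alpha'-\alpha)D(\alpha)}$.*

**Proof.** Suppose first that $|\tau|=\alpha K$. The map $T(\gamma)=\gamma-h(\gamma)\tau$ has coordinates $\gamma_k(1-\tau_k\xi_k)$. Let $\Omega$ be the open set of $\gamma>0$ for which they are all positive.

The preimages in $\Omega$ of a point $\gamma'>0$ are the points $\gamma'+\lambda\tau$ with $\lambda>0$ and

$$\sum_k\frac{\lambda}{\gamma'_k+\lambda\tau_k}=1 .$$

The left side increases strictly from $0$ to $\sum_k1/\tau_k\ge K^2/|\tau|>1$. Hence $T$ is a bijection from $\Omega$ to $(0,\infty)^K$. As $\partial h/\partial\gamma_k=\xi_k^2$, its Jacobian on $\Omega$ is

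$$J=1-\sum_k\tau_k\xi_k^2=\sum_k\xi_k(1-\tau_k\xi_k)\in(0,1].$$

The density $p(\gamma)=\prod_k\gamma_ke^{-\gamma_k}$ satisfies $p(T(\gamma))=p(\gamma)\,e^{\alpha M}\,\Phi(\tau,\xi)$ on $\Omega$, and $\Phi$ vanishes outside $\Omega$. Changing variables in $\int p=1$ gives

$$\mathbb E_{Q_\alpha}\big[\Phi(\tau,\xi)\,J\big]=1/D(\alpha).\tag{2}$$

Part (a) follows, because $J\le1$ and $\Phi$ is nonincreasing in $\tau$.

For (b) we may assume $|\tau|=\alpha'K$. Apply (2) to $\tau^\circ=(\alpha/\alpha')\tau$. We have $\Phi(\tau^\circ,\xi)\ge\Phi(\tau,\xi)$. Wherever $\Phi(\tau,\xi)>0$, each $1-\tau_k^\circ\xi_k$ is at least $1-\alpha/\alpha'$, and so is their weighted mean $J$. This gives (b). □

Take $\tau=(\alpha,\dots,\alpha)$ in (a). The arithmetic-geometric mean inequality then gives

$$D(\alpha)\ge(1-\alpha/K)^{-K}.\tag{3}$$

Thus $D$ increases continuously from $1$ to $\infty$ on $[0,K)$, and $\rho$ is well defined.

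**Proposition 1.** *The following hold for $K,d\ge2$.*

*(i) $K(1-d^{-1/(2K)})\le\rho\le K(1-d^{-1/K})\le\min\{K,\ln d\}$.*

*(ii) $\rho/\ln d\to1$ when $K/\ln d\to\infty$.*

*(iii) $\rho\le K\big(1-\tfrac1{10}d^{-2/(3K)}\big)$.*

**Proof.** Part (i) follows from (1) and (3).

For (ii), write $M_b$ and $D_b$ for the same quantities with $b$ variables. Since $\mathbb E(1/\gamma_1)=1$, the law of large numbers gives $M_b\to1$ almost surely. The $M_b$ are bounded in $L^2$, so $\mathbb E M_b\to1$.

Fix $b$. For $K$ large, split the $K$ indices into blocks $B$ of size $b$ or $b+1$. Then $M$ is at most the average, with weights $|B|/K$, of the harmonic means of the blocks. As $\rho/K\to0$ by (i),

$$\ln d\le\sum_B\ln D_{|B|}(\rho|B|/K)\le\rho\,\big(\max\{\mathbb EM_b,\mathbb EM_{b+1}\}+o(1)\big).$$

Letting $b$ grow proves (ii).

For (iii), put $\eta=1-\rho/K$ and $I=[(1-\sqrt\eta)/\eta,\ (1+\sqrt\eta)/\eta]$. If all $\gamma_k$ lie in $I$, Kantorovich's inequality shows that $M$ is at least $1-\eta$ times their arithmetic mean. Then $\rho M\ge(1-2\eta)\sum_k\gamma_k$. Hence

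$$d^{1/K}\ge\int_I\gamma e^{-2\eta\gamma}\,d\gamma\ge2e^{-4}\eta^{-3/2},$$

and $(2e^{-4})^{2/3}>1/10$. □

For example, let $K\to\infty$ with $(\ln d)/K\to c$, for a constant $c\ge7$. By (iii), $\rho$ is then below the expression of [10] by a constant factor.

The algorithm multiplies the flows by correlated random factors. Correlated thresholds for the $K$ classes of a hypergraph already appear in [1].

> **Algorithm 1:** rounding with parameters $\alpha<K$ and $\alpha'>\alpha$
>
> **Begin**
> 1. Solve (LP).
> 2. Draw $\xi$ from $Q_\alpha$ and multiply each flow $x^k$ by $\alpha'K\xi_k$.
> 3. Independently for each $k$, round this flow to a random integral flow with the same expectation, rounding every arc value and throughput to its floor or ceiling. Decompose the result into paths.
> 4. For each uncovered task, add a cheapest path containing it.
>
> **End.**

Step 3 is possible because a flow polytope with integer bounds on arcs and nodes is integral. A convex decomposition into polynomially many integral flows can be computed in polynomial time.

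**Proof of Theorem 1.** Let $LP$ be the optimal value of (LP). If all flows are multiplied by $K$ in step 2, every task has throughput at least 1 in some flow. Step 3 then gives a cover of expected cost $K\cdot LP$.

Set $\alpha=\rho+\ln(\rho+1)$ and $\alpha'=\alpha+1$. If $\alpha\ge K$, ratio $K$ suffices. Otherwise run Algorithm 1. As $\mathbb E\xi_k=1/K$, step 3 has expected cost $\alpha'LP$.

Task $v$ stays uncovered with probability $\mathbb E\,\Phi(\alpha'Ky_v,\xi)$, which is at most $\alpha'/D(\alpha)$ by Lemma 1(b). Let $c_v$ be the cost of a cheapest path containing $v$. Decomposing the LP solution into paths, each with at most $d$ tasks, shows that $\sum_vc_v\le d\cdot LP$. By Jensen's inequality and $\rho\le\ln d$,

$$D(\alpha)\ge d^{\alpha/\rho}\ge d\,e^{\alpha-\rho}=d(\rho+1).$$

The expected ratio is therefore at most

$$\alpha'+\frac{\alpha'}{\rho+1}\le\rho+\ln(\rho+1)+2+1/e .$$

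The function $\Phi$ is uniformly continuous on the compact set $|\tau|=\alpha'K$, $|\xi|=1$. So for fixed $K,d$ we can replace $Q_\alpha$ by a symmetric rational distribution of finite support, at a loss below $1-1/e$ in the ratio. The random choices then have polynomially many outcomes, and we keep the best one. □

By Proposition 1(i), the ratio of Theorem 1 is at most $(1+o(1))\rho$ as $d\to\infty$, uniformly in $K$. Indeed $\rho\sim K$ if $K\le\sqrt{\ln d}$, and $\rho\to\infty$ otherwise.

## 3 Complexity of timetabled instances

We use two known results. A unique game is a bipartite graph $(U,W,E)$ with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge. A labelling $\sigma$ satisfies $e=(u,w)$ if $\pi_e(\sigma(u))=\sigma(w)$.

**Proposition 2.** [6] *Under UGC, for every $\zeta>0$ there is $R$ such that the following two cases are NP-hard to distinguish, on games where all nodes of $U$ have the same degree.*

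*YES: there are a labelling and a set $U_0\subseteq U$ with $|U_0|\ge(1-\zeta)|U|$ such that all edges meeting $U_0$ are satisfied.*

*NO: no labelling satisfies more than $\zeta|E|$ edges.*

A *test* is a rational distribution $\mu$ on $\{0,1\}^K\setminus\{0\}$ whose support is connected in the hypercube and whose marginals $\theta_k=\mu(z_k=1)$ lie in $(0,1)$. Given a test, draw $z^1,\dots,z^K\in\{0,1\}^R$ so that the columns $(z_r^1,\dots,z_r^K)$, $r\in[R]$, are independent with law $\mu$.

For $f:\{0,1\}^R\to[0,1]$ under the $\theta_k$-biased measure, let $\mathrm{Inf}_r^{\le\ell}(f)$ be the sum of its squared Fourier coefficients over the sets of size at most $\ell$ that contain $r$. These influences are convex in $f$, are at most 1, and sum to at most $\ell$.

**Proposition 3.** [7, Theorem 1.14, Proposition 1.15, Lemma 2.9] *Every test $\mu$ has a nondecreasing function $\Gamma_\mu:[0,1]^K\to[0,1]$, positive on $(0,1]^K$, with the following property. For each $\kappa>0$ there are $\eta>0$ and $\ell$, independent of $R$, such that*

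$$\mathbb E\prod_kf_k(z^k)\ge\Gamma_\mu(\mathbb Ef_1,\dots,\mathbb Ef_K)-\kappa$$

*whenever the functions $f_k:\{0,1\}^R\to[0,1]$ satisfy $\mathrm{Inf}_r^{\le\ell}(f_k)\le\eta$ for all $r,k$. If $\mu$ is pairwise independent, we may take $\Gamma_\mu$ to be the product of its arguments.*

**Definition 2.** *A finite list of tests $\mu_i$, with marginals $\theta^i_k$ and with numbers $\varphi_i\in(0,1]$,* defeats *$a>0$ if every $\tau\in\mathbb R_+^K$ with $|\tau|\le aK$ has an index $i$ such that*

$$\Gamma_{\mu_i}\big((1-\tau_1\theta_1^i)_+,\dots,(1-\tau_K\theta_K^i)_+\big)\ge\varphi_i .$$

**Proposition 4.** *Assume UGC and NP $\not\subseteq$ BPP. Let $\alpha>0$ and $0<\epsilon<1$. Suppose that a list defeats $\alpha+\epsilon$ and has all marginals at least $\vartheta>0$. If*

$$d\ge270\,K^2\epsilon^{-2}\vartheta^{-3}\sum_i1/\varphi_i,$$

*then no polynomial algorithm has ratio $\alpha/(1+\epsilon)$ on timetabled $(K,d)$-instances.*

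The tests are run one after another in time, so one fleet must pass all of them. Vehicles are confined to pools, which are matched with the game differently in each round. This forces the fleet to be evenly spread over the game in most rounds. The decoding by influences is that of [5], and sampling to bound degrees follows [11].

**Proof.** Repeat each test $P=\lceil4K/(\epsilon\vartheta)^2\rceil$ times, which gives $N$ *rounds* in all. Choose $\eta$ and $\ell$ so that Proposition 3 holds for every $\mu_i$ with $\kappa=\varphi_i/2$. Take a game from Proposition 2 with

$$\zeta<\min\{\epsilon\vartheta/N,\ \eta^2/(16K\ell)\}.$$

A random node $w$ always means the endpoint in $W$ of a uniform edge.

*Lanes.* Each commodity $k$ has one *pool* for each $g\in U^N$. In round $j$, whose test has marginals $\theta$, this pool has $Z/\theta_k$ *lanes*, which are said to belong to the node $g_j$. Each lane carries a vector of $\{0,1\}^R$. Within the pool and round, the proportion of lanes carrying $z$ is the $\theta_k$-biased measure of $z$.

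Here $Z$ is a large constant that makes all these numbers integers. Put $n_0=Z|U|^N$. The round then has $n_0/\theta_k$ lanes of commodity $k$, which we call $k$-lanes.

*Tasks.* A task of round $j$ lies on one $k$-lane for each $k$. A random task is drawn as follows.

1. Draw $w$, and then $K$ independent uniform edges $e_k=(u_k,w)$ at $w$.
2. Draw $z^1,\dots,z^K$ from the test of the round.
3. For each $k$, choose uniformly a $k$-lane of the round that belongs to $u_k$ and carries $z^k\circ\pi_{e_k}$, where $(z\circ\pi)_r=z_{\pi(r)}$.

Since the game is regular on $U$, the $k$-lane of a random task is uniform among the $k$-lanes of the round.

In a round whose test has number $\varphi$, draw $\Delta n_0$ independent tasks, where $\Delta=\lceil8K/(\vartheta\varphi)\rceil$. A lane with more than $6\Delta$ tasks is *overloaded*. Delete all tasks that lie on an overloaded lane.

*Graphs.* Order the remaining tasks by round, and arbitrarily within a round. In $G^k$, join a task to a later one if their $k$-lanes are in the same pool and are either equal or in different rounds. Join $s^k$ to every task at cost 1. Join $s^k$ and every task to $t^k$. All other costs and all weights are zero.

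A path of $G^k$ stays in one pool and meets at most one $k$-lane per round. Conversely, any choice of one lane per round in a pool is covered by a single path. A path has at most $6P\sum_i\lceil8K/(\vartheta\varphi_i)\rceil\le d$ tasks. So this is a timetabled $(K,d)$-instance, and its size is polynomial because $N$ is constant.

*Sampling.* For $Z$ large, with probability at least $0.9$ every round has the following two properties.

(S1) If $B_k$ is a set of $k$-lanes for each $k$, and a random task lies in $B_1\times\dots\times B_K$ with probability at least $\varphi/8$, then some drawn task lies there.

(S2) The fractions of overloaded $k$-lanes, summed over $k$, are at most $\varphi/8$.

Indeed, (S1) fails in a given round with probability at most

$$2^{Kn_0/\vartheta}e^{-\Delta n_0\varphi/8}\le(2/e)^{Kn_0/\vartheta}.$$

The load of a lane is binomial with mean at most $\Delta$. By Chernoff's bound, the sum in (S2) has mean at most $K2^{-6\Delta}\le\varphi/48$. Changing one task changes this sum by at most $K/n_0$, so its variance is $O(\Delta K^2/n_0)$. Both failure probabilities therefore tend to zero with $1/Z$, while $N$ stays fixed.

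*YES case.* Call a pool $g$ clean if all $g_j$ lie in $U_0$. In each round $j$, exactly $Z$ lanes of a clean pool carry a vector with a 1 at position $\sigma(g_j)$. Cover these lanes, over all rounds, with $Z$ paths. In every other pool, cover all lanes with at most $Z/\vartheta$ paths.

It remains to consider a task whose $K$ lanes are all in clean pools. Its column $\sigma(w)$ is nonzero, so $z^k_{\sigma(w)}=1$ for some $k$. Since $e_k$ is satisfied, the $k$-lane of the task is covered. The total cost is at most

$$Kn_0(1+N\zeta/\vartheta)\le(1+\epsilon)Kn_0 .$$

*NO case.* Assume (S1) and (S2), and suppose that some cover costs at most $\alpha Kn_0$. Let $\nu_k(g)$ be its number of paths of commodity $k$ in pool $g$, divided by $Z$ and then capped at $1/\vartheta$. With $g$ uniform, put $\tau_k=\mathbb E\nu_k(g)+\epsilon$. Then $|\tau|\le(\alpha+\epsilon)K$. Let $(\mu,\varphi)$ be the test that Definition 2 provides for $\tau$, and let $\theta$ be its marginals.

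Set $\nu_{k,j}(u)=\mathbb E[\nu_k(g)\mid g_j=u]$. The coordinates of $g$ are independent, so Bessel's inequality gives

$$\sum_j\mathrm{Var}\,\nu_{k,j}\le\mathrm{Var}\,\nu_k\le\vartheta^{-2}.$$

Hence one of the $P$ rounds of $\mu$, say $j$, satisfies $\sum_k\mathrm{Var}\,\nu_{k,j}\le\epsilon^2/4$. We work in this round.

Let $\nu_{k,j}(w)$ be the average of $\nu_{k,j}(u)$ over the edges $(u,w)$. This averaging preserves the mean and does not increase the variance. By Chebyshev's inequality, with probability at least $3/4$ over $w$,

$$\nu_{k,j}(w)\le\tau_k\quad\text{for all }k.\tag{4}$$

Call a $k$-lane *free* if no path of commodity $k$ in the cover meets it. In pool $g$, the fraction of lanes that are not free is at most $\theta_k\nu_k(g)$. This also holds when the cap applies, because $\theta_k\ge\vartheta$.

Let $f_{k,u}(z)$ be the fraction of free lanes among the $k$-lanes that belong to $u$ and carry $z$. Let $f_{k,w}(z)$ be the average of $f_{k,u}(z\circ\pi_e)$ over the edges $e=(u,w)$. Under (4) we have $\mathbb Ef_{k,w}\ge(1-\tau_k\theta_k)_+$. Given $w$, all lanes of a random task are free with probability $\mathbb E\prod_kf_{k,w}(z^k)$.

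Call $w$ *influential* if $\mathrm{Inf}_r^{\le\ell}(f_{k,w})>\eta$ for some $k,r$, and give it such a label $r$. By convexity, at least a fraction $\eta/2$ of its edges $e=(u,w)$ satisfy $\mathrm{Inf}^{\le\ell}_{\pi_e^{-1}(r)}(f_{k,u})\ge\eta/2$. Each $u$ has at most $2K\ell/\eta$ coordinates with influence at least $\eta/2$ in some $f_{k,u}$. Label $u$ by a random one of them, if there is any.

If $w$ were influential with probability at least $1/4$, this labelling would satisfy an expected fraction at least $\eta^2/(16K\ell)>\zeta$ of the edges. That is impossible. So with probability at least $1/2$, the node $w$ satisfies (4) and is not influential. For such $w$, Proposition 3 gives $\mathbb E\prod_kf_{k,w}(z^k)\ge\varphi/2$.

A random task therefore has only free lanes with probability at least $\varphi/4$. By (S2), with probability at least $\varphi/8$ its lanes are all free and none is overloaded. By (S1), some drawn task has this property. That task was not deleted and is not covered, a contradiction.

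Thus the optimum is at most $(1+\epsilon)Kn_0$ in the YES case, and exceeds $\alpha Kn_0$ with probability at least $0.9$ in the NO case. Ratio $\alpha/(1+\epsilon)$ would separate the two cases. □

## 4 Choice of the tests

For bounded $K$, any finite list will do.

**Lemma 2.** *For $K\ge2$ and $0<a<K$, some list defeats $a$.*

**Proof.** Let $|\tau|\le aK$ and fix $0<c<K-a$. Let $\xi$ be the probability vector proportional to $(1/(\tau_k+c))_k$. Then

$$\tau_k\xi_k\le\Big(\sum_l\frac1{\tau_l+c}\Big)^{-1}\le\frac{a+c}{K}<1 .$$

Consider the distribution that gives mass $\xi_k$ to the $k$th unit vector. A small perturbation of it is a test supported on all nonzero vectors, with $\tau_k\theta_k<1$ for every $k$. On a neighbourhood of $\tau$, all the numbers $1-\tau_k\theta_k$ stay above some $b>0$. Give this test the number $\varphi=\Gamma_\mu(b,\dots,b)>0$. Finitely many such neighbourhoods cover the compact set $|\tau|\le aK$. □

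For large $K$ we must keep $\sum_i1/\varphi_i$ close to $D$. As in [3], we use pairwise independent tests. The condition in the next lemma is the one under which the tight union bound for pairwise independent events [9] reaches 1.

**Lemma 3.** *Let $\theta\in(0,1)^K$ be rational, with a unique largest coordinate $\theta_m$ and with $\sum_{k\ne m}\theta_k=1$. Then some pairwise independent test has marginals $\theta$.*

**Proof.** Set $z_m=1$ with probability $\theta_m$. If $z_m=0$, set exactly one other coordinate to 1, choosing $k$ with probability $\theta_k$. If $z_m=1$, then with probability $1-\theta_m$ set all other coordinates to 0, and otherwise draw them independently with means $\theta_k/\theta_m$.

For $k\ne m$, the mean of $z_k$ is $\theta_k$ given either value of $z_m$. For distinct $k,l\neq m$,

$$\Pr[z_k=z_l=1]=\theta_m^2\cdot\frac{\theta_k\theta_l}{\theta_m^2}=\theta_k\theta_l .$$

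The support consists of the face $z_m=1$ and the unit vectors, so it is connected and avoids $0$. □

**Lemma 4.** *Let $0<\epsilon\le1/10$, $\alpha\ge\epsilon^{-2}$ and $\beta=(1+6\epsilon)\alpha<K$. Put $D=D(\beta)$ and $L=\lceil\log_2 2D\rceil$. Some list defeats $\alpha+\epsilon$, has all marginals at least $1/(4K^2)$, and satisfies $\sum_i1/\varphi_i\le32KDL^2/\epsilon$.*

**Proof.** We first attach a test to each probability vector $\xi$ with $\max_k\xi_k\le\epsilon$. Put $\delta=1/(2K^2)$. Choose distinct rationals $\xi'_k$ between $\max\{\xi_k,\delta\}$ and $(1+\epsilon)\max\{\xi_k,\delta\}$. The number $S=|\xi'|-\max_k\xi'_k$ lies between $1-\epsilon-\epsilon^2$ and $2$. So Lemma 3 applies to $\theta=\xi'/S$, and

$$1/(4K^2)\le\theta_k\le(1+3\epsilon)\max\{\xi_k,\delta\}.\tag{5}$$

Now let $|\tau|\le(\alpha+\epsilon)K$. Round each coordinate up to a positive multiple of $\epsilon\alpha$, multiply by $1+3\epsilon$, and call the result $\tau'$. Then

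$$|\tau'|\le(1+3\epsilon)(1+2\epsilon)\alpha K\le\beta K<K^2 .$$

The possible vectors $\tau'$ correspond to positive integer vectors of sum at most $2K/\epsilon$. There are at most $2^{2K/\epsilon}$ of them.

If $\Phi(\tau',\xi)>0$, then every $\xi_k$ is below $1/(\epsilon\alpha)\le\epsilon$, so $\xi$ has a test. By (5), its marginals satisfy $\tau_k\theta_k\le\tau'_k\max\{\xi_k,\delta\}$. The coordinates with $\xi_k<\delta$ together contribute a factor at least $1-\delta|\tau'|\ge1/2$ to $\Phi(\tau,\theta)$. Hence

$$\Phi(\tau,\theta)\ge\Phi(\tau',\xi)/2 .\tag{6}$$

By Lemma 1(a), $\mathbb E_{Q_\beta}\Phi(\tau',\xi)\ge1/D$. Values up to $2^{-L}$ contribute at most $1/(2D)$ to this mean. So some level $j\in\{1,\dots,L\}$ satisfies

$$Q_\beta\big[\Phi(\tau',\xi)>2^{-j}\big]\ge\frac{2^j}{4DL}.$$

For each level $j$, draw $T_j=\lceil8KDL\,2^{-j}/\epsilon\rceil$ points from $Q_\beta$. For a given $\tau'$, all points of its level miss the above event with probability at most $e^{-2K/\epsilon}$. By the union bound, one outcome of the draws serves every $\tau'$.

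Fix this outcome. List the tests of all drawn points that have one, with $\varphi=2^{-j-1}$ at level $j$. These tests are pairwise independent, so by (6) the list defeats $\alpha+\epsilon$. Finally,

$$\sum_i1/\varphi_i\le\sum_{j=1}^L2^{j+1}T_j\le16KDL^2/\epsilon+16D\le32KDL^2/\epsilon.\qquad\square$$

**Proof of Theorem 2.** It suffices to exclude ratio $(1-9\epsilon)\rho(K,d)$ for each $\epsilon\le1/10$. Choose $K_0$ large in terms of $\epsilon$, and then $d_0$ large.

Suppose $2\le K<K_0$. Apply Lemma 2 with $a=K-\epsilon$ and Proposition 4 with $\alpha=K-2\epsilon$. Only finitely many lists are involved, so one $d_0$ serves all of them. The excluded ratio is $(K-2\epsilon)/(1+\epsilon)\ge(1-2\epsilon)K\ge(1-2\epsilon)\rho$.

Suppose $K\ge K_0$. We use only $K'=\min\{K,\lfloor\ln^2d\rfloor\}$ commodities, and give the others no tasks. From here on, $D$ refers to $K'$ variables. By Proposition 1(i) and (ii), the number $\rho'=\rho(K',d)$ satisfies $\rho'\ge(1-\epsilon)\rho(K,d)$ and $\rho'\ge2\epsilon^{-2}$.

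Put $\beta=(1-\epsilon)\rho'$ and $\alpha=\beta/(1+6\epsilon)\ge\epsilon^{-2}$. Jensen's inequality gives $D(\beta)\le d^{1-\epsilon}$. For the list of Lemma 4, Proposition 4 requires a path length of

$$O\big(\epsilon^{-3}K'^{\,9}D(\beta)L^2\big)=O\big(\epsilon^{-3}d^{1-\epsilon}\ln^{20}d\big),$$

which is at most $d$ for $d\ge d_0$. The excluded ratio is $\alpha/(1+\epsilon)\ge(1-9\epsilon)\rho(K,d)$. □

## 5 Conclusion

Under UGC and NP $\not\subseteq$ BPP, the best ratio on $(K,d)$-instances with $K\ge2$ is $(1+o(1))\rho(K,d)$ as $d\to\infty$. The greedy ratio of [2] is therefore asymptotically optimal as soon as $K/\ln d\to\infty$, even with unit costs and no active resource constraint. When $K=O(\ln d)$, it can be improved on these instances by at least a constant factor, down to $\rho$ and no further.

The lower bound holds for CPCP in general. The matching algorithm needs every path to be feasible, because rounding a flow recombines its paths. We have not determined the threshold for small $K$ when the resource constraints are active.
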